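# Sample-size bounds for interval probabilistic reliability estimation with many inputs

Claude

*Autonomous unpublished manuscript*

A black box model has $n$ independent inputs, each described by finitely many weighted intervals. Joslyn and Kreinovich proved that, for a continuous model and dense test points, a natural estimate of the lower probability of a desirable state is eventually exact. They gave no bound on the number of test runs. We study this number for the best possible estimator. We allow a fixed error $\varepsilon$, and allow a box to be counted as safe if less than a fixed fraction $\gamma$ of it fails. We assume that the masses and the relative gaps between endpoints are bounded below, and that the runs are drawn from the mixture of the uniform distributions on the boxes.

If the intervals of each input are linked by overlaps, then $O(\log n)$ runs suffice. If, in addition, every input has two different intervals, this order is optimal for small $\gamma$, while the original estimator needs exponentially many runs. For arbitrary overlap patterns, and apart from exceptional pairs $(\gamma,\varepsilon)$, the logarithm of the optimal number of runs is $(1-1/t)H+O(\sqrt H+\log n)$. Here $H$ is the entropy of the clusters of overlapping intervals and $t=t(\gamma,\varepsilon)$ is an explicit integer. The upper bounds need no continuity and carry over to the upper probability.

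*Keywords:* Interval probability; Reliability analysis; Dempster–Shafer evidence theory; Random sets; Sample complexity

## 1. Introduction

Suppose that a simulation code computes the state $y=f(x)$ of a technical system from its parameters $x=\langle x^{(1)},\ldots,x^{(n)}\rangle$, and that the system works properly when $y$ lies in a given box $B_0$. For each parameter, experts supply several intervals and their probabilities. Such information confines the probability of proper operation to an interval $[\underline P,\overline P]$. The code is expensive, so the endpoints must be estimated from a record of earlier runs $\langle x_k,f(x_k)\rangle$, $k\le M$.

Joslyn and Helton [11] proposed treating a box of inputs as safe until some run in it fails. The main theorem of Joslyn and Kreinovich [12, Theorem 2] justifies this rule: if $f$ is continuous and the $x_k$ are dense, the estimate equals $\underline P$ from some $M_0$ on. The theorem does not say how large $M_0$ is. With two intervals per input there are already $2^n$ boxes, so it matters whether most of them have to be visited.

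Helton et al. [10] later gave a practical strategy which uses sensitivity analysis to concentrate on a few important inputs. Troffaes [16] and Decadt et al. [4] studied the consistency of Monte-Carlo estimates of lower expectations. Ashtiani et al. [1] considered a related certification problem in which test points can be chosen. We know of no earlier work that determines how the number of random runs needed here depends on $n$.

We show that, for fixed tolerances and under the regularity and sampling assumptions of Section 2, the answer is governed by the way the intervals overlap. When overlaps link the intervals of each input, $O(\log n)$ runs are enough for every measurable model. At the other extreme, for $N$ non-overlapping boxes of equal mass and generic tolerances, the exact order is $N^{1-1/t}$. Our estimators can also be made to keep the eventual exactness proved in [12].

## 2. Input information and accuracy requirements

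We first fix the notation and say what an estimate is required to do. Logarithms are natural unless a base is shown.

### 2.1 Weighted intervals

Input $i$ has closed bounded intervals $A^{(i)}_a$ with masses $p^{(i)}_a$ summing to 1, where $a$ ranges over a finite set $\Omega_i$. A label $j\in\Omega:=\prod_i\Omega_i$ determines the box $A_j:=\prod_iA^{(i)}_{j_i}$, of mass $p_j:=\prod_ip^{(i)}_{j_i}$. Let $N:=|\Omega|$. We write $J$ for a random label with this distribution, and $p\{\cdot\}$ for the mass of a set of labels.

Let $f:\mathbb R^n\to\mathbb R^m$ be Borel measurable, let $B_0\subset\mathbb R^m$ be a non-empty compact box, and let $F:=\{x:f(x)\notin B_0\}$ be the failure set. The probability bounds and the estimator of [11,12] are
$$\underline P=p\{j:A_j\cap F=\emptyset\},\qquad \overline P=p\{j:A_j\not\subseteq F\},$$
$$\underline P_M=p\{j: x_k\notin A_j\cap F\text{ for all }k\le M\}.$$

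The endpoints of the intervals of input $i$ cut their union into *segments*. For $0<\kappa<1$, we call the structure *$\kappa$-regular* if every interval has positive length and mass at least $\kappa$, and every segment of an interval takes up at least a fraction $\kappa$ of its length. In particular, $|\Omega_i|\le1/\kappa$. Every structure with positive lengths and masses is regular for some $\kappa$.

### 2.2 Clusters and test runs

Two intervals of an input *overlap* if they share a segment. The connected components of this relation are *clusters*. Let $H_i$ be the Shannon entropy of the cluster masses of input $i$, and put $H:=\sum_iH_i$. Thus $H=0$ means that each input has a single cluster. A *cell* $z$ is a choice of one cluster for each input. Its mass is denoted by $\pi_z$, and the union of its boxes by $C_z$.

Let $u^{(i)}_a$ and $u_j$ be the uniform distributions on $A^{(i)}_a$ and $A_j$. We use the same letter for a distribution and its density. Except in Section 4.1, the runs are drawn independently from
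$$\mu:=\sum_jp_ju_j=\bigotimes_i\mu_i,\qquad \mu_i:=\sum_ap^{(i)}_au^{(i)}_a .$$
This distribution is consistent with the input information in the sense of [12].

### 2.3 Accuracy

Fix $0<\gamma<1$ and $0<\varepsilon<1/2$. Let $\theta(j):=u_j(F)$ be the failing fraction of $A_j$, and put $\underline P^\gamma:=p\{\theta<\gamma\}$. An estimator $\widehat P$ is a possibly randomized function of the runs. It is *accurate* for $f$ if, with probability at least $3/4$,
$$\underline P-\varepsilon\le\widehat P\le\underline P^\gamma+\varepsilon. \tag{1}$$
Let $M^*$ be the least $M\ge1$ for which some estimator based on $M$ runs is accurate for every continuous $f$. Finally, put
$$\ell:=\frac{\operatorname{arcosh}(1/\varepsilon-1)}{\log\big((1+\sqrt\gamma)/(1-\sqrt\gamma)\big)},\qquad t:=\lceil\ell\rceil,$$
and call $(\gamma,\varepsilon)$ *generic* if $\ell$ is not an integer. The letter $C$ denotes positive constants depending only on $\kappa,\gamma,\varepsilon$.

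### 2.4 Comments

- For continuous $f$ the set $F$ is open. Hence $\underline P^\gamma=\underline P$ whenever $\gamma$ does not exceed any positive value of $\theta$, and then (1) says $|\widehat P-\underline P|\le\varepsilon$. This threshold depends on $f$ and can be very small. Above it, $\underline P^\gamma$ may be far from $\underline P$.
- The tolerance $\gamma$ cannot simply be dropped. A thin spike in every box changes $\underline P$ from 1 to 0, and $M$ runs miss sufficiently thin spikes with probability close to 1.
- $H$ is the Gács–Körner common information [9] of $J$ and a uniform point of $A_J$.
- All proofs are collected in the Appendix.

## 3. Basic sampling results

### 3.1 Lower probability

How many runs are really needed? Our main result is the following.

**THEOREM 1.** *Let the structure be $\kappa$-regular, and let the runs be drawn independently from $\mu$.*

*(a) If $H=0$, then $M^*\le C\log(2n)$.*

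*(b) If $(\gamma,\varepsilon)$ is generic, then*
$$\Big(1-\frac1t\Big)H-C(\sqrt H+1)\le\log M^*\le\Big(1-\frac1t\Big)H+C\big(\sqrt H+\log(2n)\big).$$

*(c) If $(\gamma,\varepsilon)$ is generic and the intervals of each input are non-overlapping and of equal mass, then $N^{1-1/t}/C\le M^*\le CN^{1-1/t}$.*

*(d) For each of these upper bounds, there are estimators $\widehat P_M$ which are accurate for every measurable $f$ as soon as $M$ reaches the bound. Moreover, for every continuous $f$ and every sequence of test points dense in the union of the boxes, $\widehat P_M=\underline P$ for all large $M$.*

The logarithm in (a) cannot be removed. Let $n'$ be the number of inputs that have at least two different intervals.

**PROPOSITION 2.** *In the setting of Theorem 1, let $b$ be an integer with $(1-\kappa)^b<1-2\varepsilon$, and let $\gamma<\kappa^{2b}$. Then $M^*\ge\log_2(1+\lfloor n'/b\rfloor)$.*

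The original estimator is much slower. Put $I:=\sum_jp_j\log(1/\mu(A_j))$.

**PROPOSITION 3.** *In the setting of Theorem 1, $I\ge\max(H,\kappa^3n')$. If $\underline P_M$ is accurate for every continuous $f$, then $\log M\ge I-C\sqrt I-\log4$.*

### 3.2 Upper probability

Let $\overline P^\gamma:=p\{1-\theta\ge\gamma\}$. As in [12], let $B_\alpha$ be $B_0$ enlarged by $\alpha>0$ on every side, and let $\overline P_\alpha$ be its upper probability.

**COROLLARY 4.** *Under the hypotheses of Theorem 1(a), (b) or (c), the corresponding upper bound on the number of runs suffices to obtain, for every measurable $f$, an estimate in $[\overline P^\gamma-\varepsilon,\overline P+\varepsilon]$ with probability at least $3/4$. If $f$ is continuous and $\gamma$ is small enough, depending on $f$, $\alpha$ and the structure, the same method applied to $B_\alpha$ gives an estimate in $[\overline P-\varepsilon,\overline P_\alpha+\varepsilon]$ with this probability.*

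The second assertion is a finite-sample counterpart of [12, Theorem 9].

### 3.3 Comments

- Take $\gamma=1/9$ and $\varepsilon=1/5$, so that $t=3$, and give each input two intervals of mass $1/2$. For $[0,1]$ and $[1,2]$, the optimal order is $2^{2n/3}$, while $\underline P_M$ needs at least $2^{n-o(n)}$ runs. For $[0,2]$ and $[1,3]$, the optimal order is $\log n$, while $\underline P_M$ needs at least $(4/3)^{n-o(n)}$ runs.
- The results describe growth in $n$ for fixed tolerances. Our constants are large: the one in (a) is doubly exponential in a power of $1/(\gamma\varepsilon)$.
- For non-generic pairs, monotonicity in $\varepsilon$ places the coefficient of $H$ between $1-1/t$ and $1-1/(t+1)$. We do not determine it.
- The use of Chebyshev polynomials and matching moments in (b) and (c) comes from support size estimation; see Raskhodnikova et al. [14] and Wu and Yang [18]. Exponents of a similar form occur in Eden et al. [6]. Case (c) is also close to estimating the moments of a population of coin biases [15]. The additional work here concerns overlapping boxes.

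## 4. Advanced results

### 4.1 Other sampling distributions

The available runs may come from another distribution. Let it have a known product density $\nu=\bigotimes_i\nu_i$, with $\kappa\le\nu_i/\mu_i\le1/\kappa$ wherever $\mu_i>0$. Let $M^*_\nu$ be the corresponding optimal number of runs, and put $K:=\int\log(\mu/\nu)\,d\mu$.

**THEOREM 5.** *For a $\kappa$-regular structure, generic $(\gamma,\varepsilon)$ and $\nu$ as above,*
$$\Big|\log M^*_\nu-K-\Big(1-\frac1t\Big)H\Big|\le C\big(\sqrt K+\sqrt H+\log(2n)\big).$$

The factor $e^K$ is the familiar cost of importance sampling [3].

### 4.2 Why overlaps help

For $S\subseteq\{1,\ldots,n\}$ and a function $g$ on $\Omega$, write $g_S:=\mathbb E[g(J)\mid J_i,\ i\in S]$. The model may depend on all its inputs. Nevertheless, when $H=0$, there is a bounded set of inputs on which almost all safe boxes already look nearly safe.

**THEOREM 6.** *Let the structure be $\kappa$-regular with $H=0$, and let $0<\eta<1$. For every measurable $F$ there is a set $S$ with $|S|\le\exp(c_\kappa\eta^{-4})$ such that $\mathbb E[1_{\{\theta=0\}}\theta_S]\le\eta$. The constant $c_\kappa$ depends only on $\kappa$.*

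This phenomenon was found for powers of a fixed graph by Dinur, Friedgut and Regev [5]. In that setting, Friedgut and Regev [8, Theorem 2.1] obtain a set of size polynomial in $1/\eta$. We need factors that vary with $i$, and give a direct entropy proof with a weaker bound. Its last step adapts Friedgut's argument [7].

## 5. Estimator calculations

### 5.1 One cluster per input

For $a\in\prod_{i\in S}\Omega_i$, with mass $p_a:=\prod_{i\in S}p^{(i)}_{a_i}$, compute the weighted failure frequency
$$\widehat\theta_S(a):=\frac1M\sum_{k=1}^M1_F(x_k)\prod_{i\in S}\frac{u^{(i)}_{a_i}(x^{(i)}_k)}{\mu_i(x^{(i)}_k)}.$$
Given an integer $q\ge1$ and a threshold $\tau$, output
$$\widehat P:=\max_{|S|\le q}\ \sum_{a:\,\widehat\theta_S(a)\le\tau}p_a. \tag{2}$$
For $q=n$ and $\tau=0$, this is $\underline P_M$. For fixed $q$ and $\kappa$, it takes $O(n^qM)$ operations. As in [10], only a few inputs are retained, but here they are selected by the maximization. A one-sided guarantee holds for every $q$ and every overlap pattern.

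**PROPOSITION 7.** *In the setting of Theorem 1, let $\tau>0$ and $M\ge2\tau^{-2}\kappa^{-2q}\big(q\log(1+n/\kappa)+\log16\big)$. With probability at least $7/8$, we have $|\widehat\theta_S(a)-\theta_S(a)|\le\tau/2$ for all $|S|\le q$ and all $a$, and the estimate (2) is at most $\underline P^\gamma+3\tau/(2\gamma)$.*

### 5.2 Several clusters

Let $T_s$ be the Chebyshev polynomial of degree $s$, and put
$$e_s(\gamma):=\frac1{1+T_s\big(\frac{1+\gamma}{1-\gamma}\big)},\qquad Q(v):=e_t(\gamma)\,T_t\Big(\frac{1+\gamma-2v}{1-\gamma}\Big)=\sum_{s=0}^tc_sv^s .$$
We estimate $\mathbb EQ(\theta)$ from runs that share a cell. The procedure uses degrees $d_1,\ldots,d_t$ and a width $\Delta$, which are chosen in the Appendix.

- Call a cell *typical* if $|\log(1/\pi_z)-H|\le\Delta$.
- Let $\mu^z=\bigotimes_i\mu^z_i$ be $\mu$ conditioned on $C_z$. For a label $j$ of the cell and $x\in C_z$, put
$$w_i(j,x):=\frac{u^{(i)}_{j_i}(x^{(i)})}{\mu^z_i(x^{(i)})},\qquad G_d(j,x):=\sum_{|U|\le d}\ \prod_{i\in U}\big(w_i(j,x)-1\big).$$
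- If $x_1,\ldots,x_s$ lie in the interior of $C_z$ for one typical $z$, put
$$\Psi_s(x_1,\ldots,x_s):=\pi_z^{1-s}\,\mathbb E_z\prod_{l=1}^s1_F(x_l)G_{d_l}(J,x_l),$$
where $\mathbb E_z$ averages over $J$ conditioned on the cell. Otherwise put $\Psi_s:=0$.
- Divide the runs into $t$ groups of equal size. Let $\widehat m_s$ be the average of $\Psi_s$ over all tuples whose $l$th entry comes from group $l$. Output
$$\widehat P:=c_0+\sum_{s=1}^tc_s\widehat m_s. \tag{3}$$

## Appendix: Proofs

We begin with three tools.

**Concentration.** Let $V=\sum V_i$ have independent terms with $\operatorname{Var}V_i\le c\,\mathbb EV_i$. By Chebyshev's inequality,
$$\Pr\big(|V-\mathbb EV|>\sqrt{c\,\mathbb EV/\delta}\big)\le\delta. \tag{4}$$
The hypothesis holds if $0\le V_i\le c$. In particular, for any $\delta>0$, the choice $\Delta=\sqrt{H\log(1/\kappa)/\delta}$ gives the typical cells total mass at least $1-\delta$.

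**Low-degree functions.** A function on a finite product probability space has an orthogonal decomposition $g=\sum_Ug^U$, where $g^U$ depends only on the coordinates in $U$ and has mean zero in each of them. Write $g^{\le d}:=\sum_{|U|\le d}g^U$.

Suppose that every point of every factor has probability at least $\kappa$. The General Hypercontractivity Theorem [13, Chapter 10] states that $\|\sum_UD^{-|U|}g^U\|_4\le\|g\|_2$ for $D:=\sqrt3\,\kappa^{-1/4}$. Consequently,
$$\|g^{\le d}\|_4\le D^d\|g^{\le d}\|_2,\qquad\|g^{\le d}\|_2\le D^d\|g\|_{4/3}. \tag{5}$$
The second inequality follows from the first by applying Hölder's inequality to $\mathbb E[g\,g^{\le d}]$.

**Reduction to coin tosses.** Let $h_0,h_1$ be random measurable functions with values in $[0,1]$, each having finitely many realizations and vanishing outside the boxes. For $\iota=0,1$, put $\theta_\iota(j):=\int h_\iota\,du_j$. Let $\Lambda_\iota$ be the law of $(x_k,\xi_k)_{k\le M}$, where the $x_k$ are drawn independently from the sampling density and, given these points and $h_\iota$, the $\xi_k$ are independent Bernoulli variables with means $h_\iota(x_k)$.

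**LEMMA 8.** *Suppose that always $p\{\theta_0\le\gamma\}\le a_0$, and that $p\{\theta_1=0\}>a_0+2\varepsilon$ with probability at least $1-\beta$. If an estimator based on $M$ runs is accurate for all continuous $f$, then the total variation distance satisfies $\mathrm{TV}(\Lambda_0,\Lambda_1)\ge1/2-\beta$.*

*Proof.* Bisect every segment $l$ times. This divides the boxes into small boxes $c$. For each $c$, fix a continuous function $\psi_c$ that is positive in its interior and zero elsewhere. Given $h_\iota$, select each $c$ independently, with probability equal to the average of $h_\iota$ over $c$. Let $y^*$ be the vertex of $B_0$ with the largest coordinates, and put
$$f:=y^*+\Big\langle\sum_{c\text{ selected}}\psi_c,\,0,\ldots,0\Big\rangle .$$
This function is continuous, and it fails exactly in the interiors of the selected boxes. Hence $\underline P\ge p\{\theta_\iota=0\}$. Given $h_\iota$, the failing fraction of $A_j$ has mean $\theta_\iota(j)$ and variance tending to 0 as $l\to\infty$. So $\underline P^\gamma\le p\{\theta_\iota\le\gamma\}$ with probability $1-o(1)$.

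The event $\widehat P>a_0+\varepsilon$ therefore has probability at most $1/4+o(1)$ for $\iota=0$, and at least $3/4-\beta-o(1)$ for $\iota=1$.

The output $f(x_k)$ is a fixed function of $(x_k,1_F(x_k))$, the same for both values of $\iota$. The joint law of these pairs tends to $\Lambda_\iota$ in total variation. Indeed, the probability that two runs share a small box tends to 0, and the averages of $h_\iota$ converge to $h_\iota$ almost everywhere. Letting $l\to\infty$ completes the proof. ∎

**THEOREM 1.** We use Theorem 6 and Proposition 7, whose proofs below do not depend on this one. For the upper bounds we prove that, for every measurable $F$, with probability at least $7/8$,
$$p\{\theta=0\}-\varepsilon\le\widehat P\le p\{\theta<\gamma\}+\varepsilon. \tag{6}$$
This implies (1), since $\underline P\le p\{\theta=0\}$.

*1. Part (a).* Put $\tau:=\gamma\varepsilon/2$ and $\eta:=\varepsilon\tau/2$, and use (2) with $q:=\lceil\exp(c_\kappa\eta^{-4})\rceil$. Proposition 7 requires only $C\log(2n)$ runs and gives the right inequality in (6). On the same event, the set $S$ of Theorem 6 gives
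$$\widehat P\ge p\{\theta_S\le\tau/2\}\ge p\{\theta=0\}-2\eta/\tau=p\{\theta=0\}-\varepsilon .$$

*2. Within a cell, $\theta$ is nearly of low degree.* In this step and the next, all distributions, norms and decompositions are conditional on a cell $z$. Conditional masses of intervals are still at least $\kappa$.

We have $\theta(j)=\int1_F\prod_iw_i(j,x)\,d\mu^z$, and $w_i-1$ has mean zero in $j_i$. Expanding the product, and using $|w_i-1|\le1/\kappa$, gives
$$\theta^{\le d}(j)=\int1_F(x)G_d(j,x)\,d\mu^z(x),\qquad|G_d|\le(1+n/\kappa)^d. \tag{7}$$
We claim that
$$\|\theta-\theta^{\le d}\|_2\le\rho^d,\qquad\rho:=\sqrt{1-\kappa^4/2}. \tag{8}$$

This is a maximal correlation argument, as in [17]. Let $X$ be uniform on $A_J$ given $J$, and let $R_i\varphi:=\mathbb E[\varphi(J_i)\mid X^{(i)}]$. Suppose that $\varphi$ has mean 0 and variance 1. Its range has length at least 1, and the cluster is connected and has at most $1/\kappa$ intervals. So $|\varphi(a)-\varphi(a')|\ge\kappa$ for two intervals sharing a segment $O$. The events $\{J_i=a,X^{(i)}\in O\}$ and $\{J_i=a',X^{(i)}\in O\}$ each have probability at least $\kappa^2$, and $R_i\varphi$ is constant in the interior of $O$. Thus
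$$1-\|R_i\varphi\|_2^2=\mathbb E\big(\varphi(J_i)-R_i\varphi\big)^2\ge\kappa^4/2 .$$

For each $i$, take an orthonormal eigenbasis of $R_i^*R_i$ containing the constant 1. The coefficient of $\theta$ at a product $\prod_i\varphi_i$ of basis functions is $\int1_F\prod_iR_i\varphi_i\,d\mu^z$. The functions $\prod_iR_i\varphi_i$ are mutually orthogonal, and have norm at most $\rho^d$ when more than $d$ of the $\varphi_i$ are non-constant. Bessel's inequality gives (8).

*3. Choice of degrees.* Genericity gives $e_t(\gamma)<\varepsilon<e_{t-1}(\gamma)$. Put
$$\delta:=\frac{\varepsilon-e_t(\gamma)}{3(1+\sum_s|c_s|)}.$$
Starting from $\Gamma_0:=1$, choose $d_l$ with $\rho^{d_l}\Gamma_{l-1}\le\delta/t$, and set $\Gamma_l:=D^{d_1+\cdots+d_l}\Gamma_{l-1}$. These numbers depend only on $\kappa,\gamma,\varepsilon$.

Let $\Pi_0:=1$ and $\Pi_l:=\theta^{\le d_1}\cdots\theta^{\le d_l}$. The degree of $\Pi_l$ is at most $d_1+\cdots+d_l$. By (5) and induction, $\|\Pi_l\|_2\le\|\Pi_{l-1}\|_4\|\theta^{\le d_l}\|_4\le\Gamma_l$. Since $0\le\theta\le1$, telescoping and (8) give, for $s\le t$,
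$$|\mathbb E_z\theta^s-\mathbb E_z\Pi_s|\le\sum_{l=1}^s\big|\mathbb E_z[\Pi_{l-1}(\theta-\theta^{\le d_l})\theta^{s-l}]\big|\le\delta. \tag{9}$$

*4. Upper bounds in (b) and (c).* Choose $\Delta=C\sqrt H$ so that the typical cells have mass at least $1-\delta$. By (7), $\mathbb E\widehat m_s=\sum_{z\text{ typical}}\pi_z\mathbb E_z\Pi_s$. By (9), this is within $2\delta$ of $\mathbb E\theta^s$.

Let $M_1$ be the group size and put $Y:=(1+n/\kappa)^{d_1+\cdots+d_t}$. Consider two tuples with exactly $v\ge1$ common entries. Both values of $\Psi_s$ can be non-zero only if all $2s-v$ points lie in one typical cell. Their covariance is therefore at most
$$Y^2\sum_{z\text{ typical}}\pi_z^{2-2s}\pi_z^{2s-v}\le Y^2e^{(v-1)(H+\Delta)}.$$
Such pairs form a fraction at most $\binom svM_1^{-v}$ of all pairs, and disjoint tuples are independent. Since $v-1\le v(1-1/t)$ for $v\le t$, taking
$$M_1:=\big\lceil8t\,2^tY^2\delta^{-2}e^{(1-1/t)(H+\Delta)}\big\rceil$$
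gives $\operatorname{Var}\widehat m_s\le\delta^2/(8t)$. So, with probability at least $7/8$, every $\widehat m_s$ is within $3\delta$ of $\mathbb E\theta^s$. The estimate (3) is then within $\varepsilon-e_t$ of $\mathbb EQ(\theta)$, where $e_t=e_t(\gamma)$.

On $[0,\gamma]$ the polynomial $Q$ decreases from $1-e_t$ to $e_t$, and on $[\gamma,1]$ we have $|Q|\le e_t$. Hence
$$1_{\{\theta=0\}}-e_t\le Q(\theta)\le1_{\{\theta<\gamma\}}+e_t,$$
and (6) follows. The number $tM_1$ satisfies the bound in (b). In case (c), each cell is one box of mass $1/N$ and $G_d=1$, so we may take $\Delta=0$ and $Y=1$.

*5. Lower bounds in (b) and (c).* These are trivial if $t=1$ or if $H$ is below a constant. So let $t\ge2$ and let $H$ be large. Choose $\gamma'\in(\gamma,1)$ with $e':=e_{t-1}(\gamma')>\varepsilon$, and put $a_0:=e'-\varepsilon$. The polynomial
$$\widetilde Q(v):=e'\,T_{t-1}\Big(\frac{1+\gamma'-2v}{1-\gamma'}\Big)$$
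equals $1-e'$ at $v_0:=0$, and equals $(-1)^{l-1}e'$ at points $\gamma'=v_1<\cdots<v_t=1$.

The divided difference at $v_0,\ldots,v_t$ provides positive weights $\omega_l$, which we scale to have sum 2, such that $\sum_l(-1)^l\omega_lP(v_l)=0$ for every polynomial $P$ of degree below $t$. The weights with odd $l$ and those with even $l$ thus define two probability distributions with equal moments up to order $t-1$. Taking $P=\widetilde Q$ gives $\omega_0(1-e')=e'(2-\omega_0)$, that is, $\omega_0=2e'$.

Choose $\Delta=C\sqrt H$ so that the typical cells have mass at least $1-a_0/2$; in case (c), take $\Delta=0$. On each typical cell, let $h_0$ be a constant drawn from the odd distribution, and $h_1$ a constant drawn from the even one, independently for different cells. On the other cells, put $h_0=h_1=1$.

Then $\theta_0\ge\gamma'$ everywhere. The random mass $p\{\theta_1=0\}$ has mean at least $2\varepsilon+3a_0/2$ and variance at most $e^{-H+\Delta}$. For large $H$, it exceeds $2\varepsilon+a_0$ with probability at least $3/4$.

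Given the points $x_k$, the bits $\xi_k$ have the same law in both cases unless some typical cell contains $t$ or more points. By Lemma 8, with $M=M^*$,
$$\frac14\le\sum_{z\text{ typical}}(M\pi_z)^t\le M^te^{-(t-1)(H-\Delta)}. \tag{10}$$
This proves both lower bounds.

*6. Part (d).* Always $\underline P_M\ge\underline P$. If $\theta(j)\ge\gamma$, then $\mu(A_j\cap F)\ge\gamma\kappa^n$. Hence $\mathbb E(\underline P_M-\underline P^\gamma)_+\le e^{-\gamma\kappa^nM}$, and $\underline P_M$ is accurate once $M\ge\gamma^{-1}\kappa^{-n}\log(4/\varepsilon)$. Below this value use (2) or (3), ignoring surplus runs. From this value on use $\underline P_M$. Eventual exactness is then [12, Theorem 2]. ∎

**PROPOSITION 2.** We hide the failure among many groups of inputs, much as in lower bounds for testing dictator functions [2]. Assume that $L:=\lfloor n'/b\rfloor\ge1$. Each of the $n'$ inputs has an interval $A^{(i)}_{a_i}$ that misses a segment, and so has $\mu_i$-measure at most $1-\kappa^2$. Form $L$ disjoint groups of $b$ such inputs. Let $F_l$ be the set where $x^{(i)}\notin A^{(i)}_{a_i}$ for all $i$ in group $l$. Then $\mu(F_l)\ge g:=\kappa^{2b}$.

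On the union of the boxes, put $h_0:=g>\gamma$, and let $h_1$ be chosen uniformly from the functions $\phi_l:=g1_{F_l}/\mu(F_l)$. Always $p\{\theta_1=0\}\ge1-(1-\kappa)^b>2\varepsilon$. For $M=M^*$, Lemma 8 gives $\mathrm{TV}\ge1/2$, so $\chi^2(\Lambda_1\|\Lambda_0)\ge4\,\mathrm{TV}^2\ge1$.

For a single run under $h_0$, the product of the likelihood ratios of $\phi_l$ and $\phi_{l'}$ has expectation
$$\frac1g\int\phi_l\phi_{l'}\,d\mu+\frac1{1-g}\int(1-\phi_l)(1-\phi_{l'})\,d\mu .$$
This equals 1 for $l\ne l'$, by independence, and is at most 2 for $l=l'$. Hence $1\le\chi^2\le(2^M-1)/L$. ∎

**PROPOSITION 3.** The number $\mu_i(A^{(i)}_a)$ lies between $\kappa$ and the mass of the cluster of $a$. This gives $I\ge H$. An interval that misses a segment contributes at least $\kappa\log(1/(1-\kappa^2))\ge\kappa^3$ to $I$, so $I\ge\kappa^3n'$.

Let $f$ be a constant outside $B_0$. Then $\underline P^\gamma=0$, and $1-\underline P_M$ is the mass of the boxes that contain a run. Accuracy and (4), applied to $\log(1/\mu(A_J))$, give
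$$\frac38\le\mathbb E(1-\underline P_M)\le\sum_jp_j\min\{1,M\mu(A_j)\}\le\frac18+Me^{-I+C\sqrt I}.$$
The claim follows. ∎

**COROLLARY 4.** Estimators (2) and (3) use only the pairs $(x_k,1_F(x_k))$. Apply (6) to the complement of $F$, subtract the result from 1, and note that $p\{\theta<1\}\le\overline P$.

If $f$ is continuous and $f(A_j)$ meets $B_0$, then $f^{-1}(B_\alpha)$ fills a positive fraction of $A_j$. The second assertion follows when $\gamma$ is at most each of these finitely many fractions. ∎

**THEOREM 5.** Put $r:=\mu/\nu$ where $\mu>0$, and $r:=0$ elsewhere. On $[\kappa,1/\kappa]$ we have $(\log v)^2\le C(v-1-\log v)$. Substitute $v=\nu_i/\mu_i$, whose $\mu_i$-mean is at most 1. This shows that (4) applies to $\log r$ under $\mu$, where its mean is $K$.

*Upper bound.* Choose a generic pair $(\gamma_1,\varepsilon_1)$ with $\gamma_1<\gamma$, $\varepsilon_1<\varepsilon$ and the same $t$. Put $\delta:=(\gamma-\gamma_1)(\varepsilon-\varepsilon_1)<1/2$. Take $R=e^{K+C\sqrt K}$ with $\mu(r>R)\le\delta$, and let $F':=F\cap\{r\le R\}$.

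Accept a run $x$ with probability $1_{\{r(x)\le R\}}r(x)/R$. The acceptance rate is at least $1/(2R)$, and accepted runs have law $\mu(\cdot\mid r\le R)$. To simulate a draw from $\mu$, use the next accepted run with probability $\mu(r\le R)$. Otherwise generate a point from $\mu(\cdot\mid r>R)$; such a point is known to lie outside $F'$. By Markov's inequality, $\lceil16RM'\rceil$ runs supply $M'$ draws with probability at least $7/8$.

Apply (6) to $F'$, with parameters $\gamma_1,\varepsilon_1$ and with $M'$ from Theorem 1(b). The failing fractions $\theta'$ of $F'$ satisfy $\theta'\le\theta$ and $\mathbb E(\theta-\theta')\le\delta$. Thus $p\{\theta'=0\}\ge\underline P$ and $p\{\theta'<\gamma_1\}\le\underline P^\gamma+\varepsilon-\varepsilon_1$. So (1) holds with probability at least $3/4$.

*Lower bound.* For a constant $\delta'>0$, take $R'=e^{K-C\sqrt K}$ such that $E:=\{r\ge R'\}$ has $\mu(E)\ge1-\delta'$.

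If $t\ge2$ and $H$ is large, take $\delta':=a_0(\gamma'-\gamma)$ and multiply both functions in step 5 of Theorem 1 by $1_E$. This does not decrease $p\{\theta_1=0\}$, and Markov's inequality gives $p\{\theta_0\le\gamma\}\le a_0$. Runs outside $E$ always give $\xi_k=0$, and $\nu(C_z\cap E)\le\pi_z/R'$. So (10) holds with $M/R'$ in place of $M$.

Otherwise $(1-1/t)H\le C$. Take $h_0:=1_E$, $h_1:=0$, $a_0:=1/2-\varepsilon$ and $\delta':=a_0(1-\gamma)$. Lemma 8 gives $1/2\le M\nu(E)\le M/R'$. ∎

**THEOREM 6.** Put $L:=768\kappa^{-4}\eta^{-2}$, $\lambda:=\log(1/\theta)\in[0,\infty]$, and
$$g:=\min\{1,\max\{0,\lambda/L-1\}\}.$$
Then $g=1$ where $\theta=0$, and $g\theta\le e^{-L}\le\eta/2$. For every $S$,
$$\mathbb E[1_{\{\theta=0\}}\theta_S]\le\mathbb E[g\theta_S]=\mathbb E[g_S\theta]\le\eta/2+\|g-g_S\|_2 .$$
It remains to find a small $S$ with $\|g-g_S\|_2\le\eta/2$.

*1. An entropy bound.* If $\theta(j)>0$, let $\sigma_j$ be $u_j$ conditioned on $F$, with marginals $\sigma_j^{(i)}$. Put
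$$\delta_i(j):=\max_O\big|\sigma^{(i)}_j(O)/u^{(i)}_{j_i}(O)-1\big|,$$
where $O$ ranges over the segments of $A^{(i)}_{j_i}$. The relative entropy of $\sigma_j$ with respect to $u_j$ is $\lambda(j)$. As $u_j$ is a product measure, the relative entropies of the marginals sum to at most $\lambda(j)$. Pinsker's inequality and regularity give $\sum_i\delta_i(j)^2\le\lambda(j)/\kappa^2$.

Where $\lambda\le3L$, define $b_i:=1_{\{\delta_i>1/2\}}$ and $s_i:=2\delta_i/L$. Elsewhere, set both to 0. Then, at every label,
$$\sum_ib_i\le\frac{12L}{\kappa^2},\qquad\sum_is_i^2\le\frac{12}{\kappa^2L}. \tag{11}$$

*2. Neighboring boxes.* Let $j,j'$ differ only in input $i$, where their intervals share a segment $O$. We claim that
$$|g(j)-g(j')|\le b_i(j)+b_i(j')+s_i(j)+s_i(j'). \tag{12}$$
By symmetry, assume that $\lambda(j)\le\lambda(j')$. If $\lambda(j)\ge2L$, the left side is 0. If $b_i(j)=1$, the claim is trivial. So let $\lambda(j)<2L$ and $\delta_i(j)\le1/2$.

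Let $\theta_O$ be the failing fraction of the common sub-box whose $i$th side is $O$. Then
$$\theta_O=\theta(j)\,\sigma_j^{(i)}(O)/u^{(i)}_{j_i}(O)\ge\theta(j)/2 .$$
Since $\theta(j')\ge\kappa\theta_O$, we get $\lambda(j')\le2L+\log(2/\kappa)\le3L$. If $\delta_i(j')>1/2$, then $b_i(j')=1$ and we are done. Otherwise, use the same formula for $\theta_O$ at $j'$. As $|\log(1+v)|\le2|v|$ for $|v|\le1/2$, we obtain $|\lambda(j)-\lambda(j')|\le2\delta_i(j)+2\delta_i(j')$. This proves (12).

*3. Large and small differences.* Let $\mathbb E_i$ average over coordinate $i$, and put $\partial_ig:=g-\mathbb E_ig$. Let $\bar b_i$ be the maximum of $b_i$ over that coordinate, and put $\beta_i:=\mathbb E\bar b_i$. Since $\bar b_i\le\mathbb E_ib_i/\kappa$, (11) gives $\sum_i\beta_i\le W:=12L/\kappa^3$.

Write $\partial_ig=g_i'+g_i''$ with $g_i':=\bar b_i\partial_ig$, so that $|g_i'|\le\bar b_i$. Because $H=0$, any two intervals of input $i$ are joined by a simple path of overlaps. Summing (12) along such paths, at labels where $\bar b_i=0$, gives $|g_i''|\le(2/\kappa)\mathbb E_is_i$. The supports of $g_i'$ and $g_i''$ are disjoint. Hence
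$$\sum_i\|g_i''\|_2^2\le\frac{48}{\kappa^4L}=\frac{\eta^2}{16},\qquad\sum_i\|\partial_ig\|_2^2\le W+1 .$$

*4. Choice of $S$.* Put $d:=\lceil16(W+1)/\eta^2\rceil$, define $\zeta$ by $2D^{2d}W\sqrt\zeta=\eta^2/16$, and let $S:=\{i:\beta_i>\zeta\}$. Then $|S|\le W/\zeta\le\exp(c_\kappa\eta^{-4})$. Using $\partial_ig=\sum_{U\ni i}g^U$ and then (5), we obtain
$$\begin{aligned}\|g-g_S\|_2^2=\sum_{U\not\subseteq S}\|g^U\|_2^2&\le\frac1d\sum_i\|\partial_ig\|_2^2+\sum_{i\notin S}\|(\partial_ig)^{\le d}\|_2^2\\&\le\frac{\eta^2}{16}+2\sum_i\|g_i''\|_2^2+2D^{2d}\sum_{i\notin S}\beta_i^{3/2}\le\frac{\eta^2}4 .\end{aligned}$$
This is the required bound. ∎

**PROPOSITION 7.** Each $\widehat\theta_S(a)$ is an average of independent variables in $[0,\kappa^{-q}]$ with mean $\theta_S(a)$. By Hoeffding's inequality, it deviates by more than $\tau/2$ with probability at most $2\exp(-M\tau^2\kappa^{2q}/2)$. There are at most $(1+n/\kappa)^q$ pairs $(S,a)$, so a union bound gives the first assertion. On that event, for every $|S|\le q$,
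$$p\{\widehat\theta_S\le\tau\}\le p\{\theta<\gamma\}+\frac1\gamma\,\mathbb E\big[\theta\,1_{\{\theta_S\le3\tau/2\}}\big]\le\underline P^\gamma+\frac{3\tau}{2\gamma}.$$
This proves the second assertion. ∎
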